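\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\def\ep{\hfill$\Box$\medskip}
\def\pf{\noindent{\bf Proof}. }
\def\A{\mathcal{A}}
\def\T{\mathcal{T}}
\def\R{\mathbb{R}}

\begin{document}

\title{Necessary and Sufficient Optimality Conditions for Sparse Bilinear Least Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A converse to the first-order necessary conditions for sparse bilinear least squares problems is established. A scale-invariant condition, called balanced stationarity, is introduced and shown to hold at every optimal solution. If the restricted isometry constant satisfies $\delta<1/2$ and the data are exact or slightly perturbed, this condition is equivalent to global optimality on an explicit sublevel set. For arbitrary data, the residual of a balanced stationary point exceeds the optimal residual by at most a factor that tends to $1/(1-2\delta)$ as the relative residual tends to zero. The constants $1/2$ and $1/(1-2\delta)$ are best possible. Under the rank-three restricted isometry property, the trade-off between the sublevel set and the approximation factor is determined up to an absolute constant.
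\vspace{3mm}

\noindent{\bf Key words:} Bilinear least squares, sparsity constraint, global optimality condition, coordinate-wise minimum, restricted isometry property
\vspace{3mm}

\noindent{\bf AMS subject classifications:} 90C26, 90C46, 94A12
\end{abstract}

\section{Introduction}

Optimization under a sparsity constraint admits several inequivalent notions of stationarity. For one block of variables, these include the $L$-stationary points and coordinate-wise (CW) minima of Beck and Eldar \cite{BE}, the N- and T-stationary points of Pan, Xiu and Zhou \cite{PXZ}, and the M-stationary points of Burdakov, Kanzow and Schwartz \cite{BKS}.

Blind deconvolution and rank-one matrix sensing involve two sparse blocks. Given a tensor $\mathscr{A}=(a_{ijk})\in\R^{l\times m\times n}$, a vector $b\in\R^l$ and positive integers $s<m$, $t<n$, they lead to the problem
\begin{equation}\label{P}
\begin{array}{cl}
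\min & f(x,y)=\frac12\|\mathscr{A}xy-b\|^2\\
\mbox{s.t.} & x_{\gamma_x}=1,\ \|x\|_0\le s,\ \|y\|_0\le t,
\end{array}
\end{equation}
where $(\mathscr{A}xy)_i=\sum_{j,k}a_{ijk}x_jy_k$ and $\gamma_x$ is the smallest index in ${\rm supp}(x)$. Deng, Huang and Zhao \cite{DHZ} extended the above notions to (\ref{P}) and proved that
\begin{equation}\label{old}
\mbox{optimal}\Rightarrow{\rm CW}\Rightarrow{\rm N^B}\Leftrightarrow{\rm T^B}\Rightarrow{\rm N^C}\Leftrightarrow{\rm T^C}\Leftrightarrow{\rm M},
\qquad L\mbox{-like}\Rightarrow{\rm N^B}.
\end{equation}
They also showed that an optimal solution is $L$-like stationary, provided that $\nabla_{\gamma_x}f$ vanishes there and that $L$ exceeds a bound depending on the gradient. These conditions are only necessary. Each of them can hold at a nonoptimal point with an arbitrarily small relative residual, even if the data are exact and the measurements are nearly isometric (Example \ref{ex}).

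Global results for related problems rely on the restricted isometry property (RIP). Lee, Wu and Bresler \cite{LWB} proved that sparse power factorization recovers a doubly sparse rank-one matrix from a good initial point, under a rank-two, $(3s,3t)$-sparse RIP with a small constant. For row-sparse matrices, Eisenmann et al.\ \cite{EKPU} proved local convergence of hard thresholding for RIP constants below $1/2$, in a neighborhood that shrinks with the smallest nonzero row. Without sparsity, $1/2$ is the exact threshold for the absence of spurious second-order critical points in rank-one recovery \cite{ZSL,ZBL}, and \cite{ZSL} also contains a guarantee on a sublevel set. For one sparse block, RIP guarantees for exchange and thresholding methods can be found in \cite{JTD,ZL}. These results do not determine when a first-order condition for (\ref{P}) implies global optimality.

We answer this question with sharp constants. Our contributions are as follows.
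\begin{itemize}
\item We introduce exchange minima and balanced stationary points, and prove that both are necessary conditions. In particular, $L$-like stationarity is necessary without any assumption on the gradient (Theorem \ref{nec}).
\item For every $b$, we bound the suboptimality of balanced stationary points in an explicit sublevel set (Theorem \ref{main}). For exact or slightly perturbed data, the new conditions are equivalent to global optimality on this set (Theorem \ref{equiv}). For exact data and a rank-three RIP constant $\delta<1/2$, the set is
\[
\|\mathscr{A}xy-b\|^2<\frac{1-2\delta}{1-2\delta+4\delta^2}\,\|b\|^2 .
\]
The level does not depend on the dimensions or on the entries of the solution. The full range $\delta<1/2$ is also obtained under the rank-two RIP, with a lower level.
\item We show that the threshold $1/2$ and the limiting approximation factor are optimal, and that the rank-three level has the optimal order for all values of the parameters (Theorem \ref{sharp}).
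\end{itemize}

Section \ref{s2} fixes the notation. Section \ref{s3} treats necessity, sufficiency and sharpness in turn, and Section \ref{s4} concludes.

\section{Preliminaries}\label{s2}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of an $m\times n$ matrix, and $\|\cdot\|_{\rm op}$ for the operator norm. The $i$-th largest entry of $|x|$ is $M_i(|x|)$. The vector $x_J$ agrees with $x$ on the index set $J$ and vanishes elsewhere. Let $F$ be the feasible set of (\ref{P}) and let
\[
\Sigma:=\{xy^\top:\ \|x\|_0\le s,\ \|y\|_0\le t\}.
\]
The map $(x,y)\mapsto xy^\top$ sends $F$ onto the closed cone $\Sigma$, and each nonzero element of $\Sigma$ has exactly one preimage. Let $\A:\R^{m\times n}\to\R^l$ be the linear map with $\A(xy^\top)=\mathscr{A}xy$. With $z=(x,y)$ we associate
\[
X:=xy^\top,\quad r=r(z):=\A X-b,\quad G:=\A^*r,\quad \Gamma_1:={\rm supp}(x),\quad\Gamma_2:={\rm supp}(y).
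\]
Then $\nabla_xf(z)=Gy$ and $\nabla_yf(z)=G^\top x$. The optimal residual is $\rho_*:=\inf_{z\in F}\|r(z)\|$.

We use two characterizations from \cite[Sections 3.1 and 3.3]{DHZ}. A point $z\in F$ is ${\rm N^C}$-stationary if and only if $\nabla_if(z)=0$ for all $i\in{\rm supp}(z)\setminus\{\gamma_x\}$. For $L>0$, it is $L$-like stationary if and only if $\nabla f(z)$ vanishes on ${\rm supp}(z)$ and
\[
\|\nabla_xf(z)\|_\infty\le LM_s(|x|),\qquad\|\nabla_yf(z)\|_\infty\le LM_t(|y|).
\]

\begin{definition}[\cite{LWB}]
Let $0\le\delta<1$. The map $\A$ satisfies ${\rm RIP}_k(\delta)$ if
\begin{equation}\label{rip}
(1-\delta)\|Z\|^2\le\|\A Z\|^2\le(1+\delta)\|Z\|^2
\end{equation}
for every $Z$ of rank at most $k$ with at most $2s$ nonzero rows and at most $2t$ nonzero columns.
\end{definition}

For fixed $k$ and $\delta>0$, Gaussian maps have this property with high probability when $l$ is of order $(s+t)\log\max\{em/s,en/t\}$ \cite[Section III]{LWB}. Under the RIP, $\|\A X-b\|$ is coercive on $\Sigma$, so $\rho_*$ is attained.

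Two elementary facts will be used repeatedly.
\begin{itemize}
\item[(F1)] If $H$ is self-adjoint and $|\langle Z,(H-I)Z\rangle|\le\eta\|Z\|^2$ on a subspace, then $|\langle Z,(H-I)Z'\rangle|\le\eta\|Z\|\|Z'\|$ for all $Z,Z'$ in that subspace.
\item[(F2)] If $\|p'\|\le c\|p\|$ in a Euclidean space, then $p'=Cp$ for a self-adjoint $C$ with $\|C\|_{\rm op}\le c$. One can take a multiple of the identity or of a Householder reflection.
\end{itemize}

\section{Necessary and sufficient optimality conditions}\label{s3}

\subsection{Exchange minimum and balanced stationary point}

The objective is invariant under $(x,y)\mapsto(ax,y/a)$ for $a\ne0$. The next two concepts share this invariance.

\begin{definition}
A point $z=(x,y)\in F$ is an exchange minimum if $f(x,y)\le f(\tilde x,y)$ for every $s$-sparse vector $\tilde x$ of the form $x+ae_j$ or $x-x_ie_i+ae_j$ with $a\in\R$, and the analogous inequalities hold for $y$.
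\end{definition}

A CW minimum in \cite{DHZ} is tested only against moves that leave the first $\gamma_x$ entries of $x$ unchanged. Thus every exchange minimum is a CW minimum.

\begin{definition}
Let $L>0$. A point $z=(x,y)\in F$ is balanced $L$-stationary if $\nabla f(z)$ vanishes on ${\rm supp}(z)$ and
\begin{equation}\label{bal}
\|\nabla_xf(z)\|_\infty\le L\|y\|^2M_s(|x|),\qquad\|\nabla_yf(z)\|_\infty\le L\|x\|^2M_t(|y|).
\end{equation}
\end{definition}

This condition can be checked with one gradient evaluation. It implies $L'$-like stationarity for $L'\ge L\max\{\|x\|^2,\|y\|^2\}$.

\begin{lemma}\label{euler}
If $z$ is ${\rm N^C}$-stationary, then $\nabla_{\gamma_x}f(z)=0$ and
\begin{equation}\label{pyth}
\|b\|^2=\|r\|^2+\|\A X\|^2.
\end{equation}
\end{lemma}

\pf We have $\nabla_{\gamma_x}f(z)=\langle\nabla_xf(z),x\rangle=\langle r,\A X\rangle=\langle\nabla_yf(z),y\rangle=0$. Since $b=\A X-r$, (\ref{pyth}) follows. \ep

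Define
\[
L_x:=\max_{\|\xi\|=1,\ \|\xi\|_0\le2}\|\mathscr{A}\xi y\|^2,\qquad
L_y:=\max_{\|\zeta\|=1,\ \|\zeta\|_0\le2}\|\mathscr{A}x\zeta\|^2.
\]
The following proof applies the exchange argument of Beck and Eldar \cite{BE} to each block.

\begin{theorem}\label{nec}
Every optimal solution of (\ref{P}) is an exchange minimum. At an exchange minimum $z$, the gradient vanishes on ${\rm supp}(z)$ and
\begin{equation}\label{loc}
\|\nabla_xf(z)\|_\infty\le L_xM_s(|x|),\qquad\|\nabla_yf(z)\|_\infty\le L_yM_t(|y|).
\end{equation}
Hence $z$ is $L$-like stationary for every positive $L\ge\max\{L_x,L_y\}$. Under ${\rm RIP}_1(\delta)$, it is balanced $(1+\delta)$-stationary.
\end{theorem}

\pf Every exchange produces an element of $\Sigma$, which is represented by a point of $F$. This proves the first assertion.

Let $z$ be an exchange minimum. The moves $x+ae_j$ show that $\nabla_xf(z)$ vanishes on $\Gamma_1$, and that it vanishes entirely if $|\Gamma_1|<s$. Suppose that $|\Gamma_1|=s$. Choose $i$ with $|x_i|=M:=M_s(|x|)$, let $j\notin\Gamma_1$, and put $\xi:=-x_ie_i\pm Me_j$. For a suitable sign,
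\[
0\le f(x+\xi,y)-f(x,y)=-M|\nabla_jf(z)|+\tfrac12\|\mathscr{A}\xi y\|^2\le-M|\nabla_jf(z)|+L_xM^2.
\]
The same argument applies to $y$, so (\ref{loc}) holds. Finally, ${\rm RIP}_1(\delta)$ gives $L_x\le(1+\delta)\|y\|^2$ and $L_y\le(1+\delta)\|x\|^2$. \ep

\begin{remark}
In \cite[Section 3.3]{DHZ}, $L$-like stationarity of an optimal solution is derived from $\nabla_{\gamma_x}f(z)=0$ and $L>\max\{\lambda_{\max}(A^\top A),\|\nabla_yf(z)\|_\infty/M_t(|y|)\}$, where $A\xi=\mathscr{A}\xi y$, or from the same assumptions with the blocks interchanged in the bound on $L$. Lemma \ref{euler} shows that the first assumption always holds. By (\ref{loc}), the eigenvalue can be replaced by $L_x\le\lambda_{\max}(A^\top A)$, and the quotient never exceeds $L_y$.
\end{remark}

\subsection{Sufficiency of balanced stationarity}

We compare a stationary point with a competitor whose residual is smaller by a factor $c$. The first lemma absorbs the residual of the competitor into the measurement map. The other two lemmas are purely geometric.

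\subsubsection{Basic concepts and lemmas}

For $c,\delta\in[0,1)$, put
\begin{equation}\label{eta}
\eta:=\frac{c+\delta}{1+c\delta},\qquad\kappa:=\frac{1-c^2}{1+c\delta}.
\end{equation}

\begin{lemma}\label{absorb}
Let $z\in F$ and $X'\in\Sigma$ satisfy $\|\A X'-b\|\le c\|r\|$. Then there is a self-adjoint operator $H$ on $\R^{m\times n}$ such that $H(X-X')=\kappa G$ and
\[
|\langle Z,(H-I)Z\rangle|\le\eta\|Z\|^2\quad\mbox{for every $Z$ satisfying (\ref{rip})}.
\]
\end{lemma}

\pf By (F2), $\A X'-b=Cr$ with $C$ symmetric and $\|C\|_{\rm op}\le c$. Thus $\A(X-X')=(I-C)r$, and $H:=\kappa\A^*(I-C)^{-1}\A$ maps $X-X'$ to $\kappa G$. If $Z\ne0$ satisfies (\ref{rip}), then $\langle Z,HZ\rangle/\|Z\|^2$ lies between $\kappa(1-\delta)/(1+c)=1-\eta$ and $\kappa(1+\delta)/(1-c)=1+\eta$. \ep

Now let $X=\sigma uv^\top\in\Sigma$, where $\sigma>0$ and $u,v$ are unit vectors with supports $\Gamma_1,\Gamma_2$. Let $X'\in\Sigma$, and let $\Gamma_1',\Gamma_2'$ index its nonzero rows and columns. Denote by ${\bf P}$ the orthogonal projection onto
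\[
\T:=\{\xi v^\top+u\zeta^\top:\ {\rm supp}(\xi)\subseteq\Gamma_1\cup\Gamma_1',\ {\rm supp}(\zeta)\subseteq\Gamma_2\cup\Gamma_2'\}.
\]
Set $E:=X-X'$, $N:={\bf P}E-E$ and
\[
R:=\frac{\|E\|}{\sigma},\qquad\alpha:=\frac{\|{\bf P}E\|}{\sigma},\qquad\nu:=\frac{\|N\|}{\sigma},\qquad\lambda:=\frac{u^\top X'v}{\sigma}.
\]
Then $R^2=\alpha^2+\nu^2$. The matrix $N$ and all elements of $\T$ are supported in $(\Gamma_1\cup\Gamma_1')\times(\Gamma_2\cup\Gamma_2')$. The next lemma is a rank-one form of the familiar curvature estimate for fixed-rank matrices (see, e.g., \cite{WCCL}).

\begin{lemma}\label{curv}
The matrix $N$ has rank at most one, $2|\lambda|\nu\le\alpha^2$ and $2\nu\le R^2$. If $\alpha<1$, then $2\nu^2\le\alpha^2R^2$. In particular, $\alpha>0$ whenever $E\ne0$.
\end{lemma}

\pf We may take $\sigma=1$. Write $X'=(a_1u+p_1)(a_2v+p_2)^\top$ with $p_1\perp u$ and $p_2\perp v$. Then $\lambda=a_1a_2$, $N=p_1p_2^\top$ and
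\[
\alpha^2=(1-\lambda)^2+a_2^2\|p_1\|^2+a_1^2\|p_2\|^2\ge(1-|\lambda|)^2+2|\lambda|\nu=(1-|\lambda|-\nu)^2+2\nu-\nu^2.
\]
This gives the first two inequalities. It also shows that $\nu\ge1$ implies $\alpha^2\ge1+\lambda^2$. So if $\alpha<1$, then $\nu<1$ and $\nu\le2\nu-\nu^2\le\alpha^2$. Multiplying by $2\nu\le R^2$ gives $2\nu^2\le\alpha^2R^2$. \ep

The following lemma is the key step. It combines the separate conditions on the two blocks into one inequality.

\begin{lemma}\label{key}
Let $\ell>0$, and let $d\in(0,1)$ solve $d^2+\ell d=1$. Suppose that $Y\in\R^{m\times n}$ satisfies $(Yv)_{\Gamma_1}=0$, $(Y^\top u)_{\Gamma_2}=0$ and
\[
\|Yv\|_\infty\le\ell\sigma M_s(|u|),\qquad\|Y^\top u\|_\infty\le\ell\sigma M_t(|v|).
\]
Then $\varphi:=\|{\bf P}(Y-E)\|/\sigma$ satisfies $\varphi\ge|1-\lambda|$ and
\begin{equation}\label{keyineq}
d^2\alpha^2\le\varphi^2\left(1+\tfrac12d^2\alpha^2\right).
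\end{equation}
\end{lemma}

\pf Take $\sigma=1$. The first claim follows from $\langle uv^\top,E-Y\rangle=1-\lambda$. Since (\ref{keyineq}) is trivial for $\varphi^2\ge2$, assume that $\varphi^2<2$. We have
\begin{equation}\label{PY}
{\bf P}Y=g_1v^\top+ug_2^\top,\qquad g_1:=(Yv)_{\Gamma_1'\setminus\Gamma_1},\quad g_2:=(Y^\top u)_{\Gamma_2'\setminus\Gamma_2}.
\end{equation}
Put $u_0:=u_{\Gamma_1\setminus\Gamma_1'}$, $v_0:=v_{\Gamma_2\setminus\Gamma_2'}$ and $q:=(\|u_0\|^2+\|v_0\|^2)^{1/2}$. If $|\Gamma_1|<s$, then $g_1=0$. Otherwise $|\Gamma_1'\setminus\Gamma_1|\le|\Gamma_1\setminus\Gamma_1'|$, and every nonzero entry of $u$ has modulus at least $M_s(|u|)$. In both cases $\|g_1\|\le\ell\|u_0\|$. Likewise $\|g_2\|\le\ell\|v_0\|$. The two terms in (\ref{PY}) are orthogonal, so
\begin{equation}\label{PYb}
\|{\bf P}Y\|\le\ell q.
\end{equation}

Write ${\bf P}E=W+W'$, where $W$ is supported in $\Gamma_1\times\Gamma_2$ and $W'$ vanishes there. Put $w:=\|W\|$ and $\psi:=\|{\bf P}Y-W'\|$. Since ${\bf P}Y$ vanishes on $\Gamma_1\times\Gamma_2$, (\ref{PYb}) yields
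\begin{equation}\label{split}
\varphi^2=w^2+\psi^2,\qquad\alpha^2=w^2+\|W'\|^2\le w^2+(\psi+\ell q)^2.
\end{equation}

To bound $q$, consider $Z:=u_0v^\top+uv_0^\top\in\T$. It is supported in $\Gamma_1\times\Gamma_2$ and satisfies
\[
\langle Z,X'\rangle=0,\qquad\langle Z,X\rangle=q^2,\qquad\|Z\|^2=q^2+2\|u_0\|^2\|v_0\|^2\le q^2+\tfrac12q^4.
\]
Hence $q^2=\langle Z,E\rangle=\langle Z,W\rangle\le wq(1+q^2/2)^{1/2}$, which gives $q^2(1-w^2/2)\le w^2$. As $w\le\varphi$, we obtain $q\le\beta w$ with $\beta:=(1-\varphi^2/2)^{-1/2}\ge1$.

The map $(w,\psi)\mapsto(w,\psi+\ell w)$ has operator norm $(\ell+\sqrt{\ell^2+4})/2=1/d$. Therefore (\ref{split}) implies
\[
\alpha^2\le\beta^2\left(w^2+(\psi+\ell w)^2\right)\le\beta^2\varphi^2/d^2,
\]
which is equivalent to (\ref{keyineq}). \ep

For $\ell=1$, the number $d$ equals $(\sqrt5-1)/2$, the constant found by Zhao and Luo \cite{ZL} for hard thresholding with one block.

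\subsubsection{Global optimality conditions}

For $0\le\delta<1/2$ and $0\le c<1-2\delta$, put $\Delta:=(1-c)(1-c-2\delta)$ and
\[
\theta_2(\delta,c):=\frac{\Delta^2}{\Delta^2+49(c+\delta)^2},\qquad\theta_3(\delta,c):=\frac{\Delta}{\Delta+4(c+\delta)^2}.
\]
Our main result makes no assumption on $b$.

\begin{theorem}\label{main}
Let $k\in\{2,3\}$, let $\A$ satisfy ${\rm RIP}_k(\delta)$ with $\delta<1/2$, and let $0\le c<1-2\delta$. If $z$ is balanced $(1+\delta)$-stationary and
\begin{equation}\label{level}
\|r(z)\|^2<\theta_k(\delta,c)\|b\|^2,
\end{equation}
then $r(z)=0$ or $c\|r(z)\|<\rho_*$.
\end{theorem}

\pf By (\ref{level}), $X\ne0$. Suppose that $r\ne0$ and that some $X'\in\Sigma$ satisfies $\|\A X'-b\|\le c\|r\|$. Then $E\ne0$, so $\alpha>0$. We prove that
\begin{equation}\label{goal}
(c+\delta)^2\frac{\|r\|^2}{\|\A X\|^2}\ge
\begin{cases}\Delta^2/49&\mbox{if }k=2,\\ \Delta/4&\mbox{if }k=3.\end{cases}
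\end{equation}
In view of (\ref{pyth}), this contradicts (\ref{level}).

{\bf Part 1}. We collect the estimates common to both values of $k$. Let $H$ be given by Lemma \ref{absorb}. By (\ref{bal}), Lemma \ref{key} applies to $Y:=\kappa G=HE$ with $\ell:=\kappa(1+\delta)$. Since $\ell\le1+\delta<3/2$, we have $1/2<d<1$. Define
\[
\mu:=\frac{1+c}{1-\delta},\qquad\Xi:=\frac{(1+\delta)(1+c)^2\Delta}{(1-\delta)(1+c\delta)^2}>0.
\]
From (\ref{eta}) and $1/d-d=\ell$ we get
\begin{equation}\label{Xi}
(d-\eta)\left(\eta+\frac1d\right)=1-\eta^2-\ell\eta=\frac{(1+\delta)(1+c)\Delta}{(1+c\delta)^2}=\frac{\Xi}{\mu}.
\end{equation}
In particular, $\eta<d$. The RIP gives
\[
(1-\delta)\sigma^2R^2\le\|\A E\|^2\le(1+c)^2\|r\|^2,\qquad\|\A X\|^2\le(1+\delta)\sigma^2.
\]
Since $c+\delta=\eta(1+c\delta)$, it follows that
\begin{equation}\label{reduce}
(c+\delta)^2\frac{\|r\|^2}{\|\A X\|^2}\ge\frac{\Delta}{\Xi}\,\eta^2R^2.
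\end{equation}

{\bf Part 2}. Let $k=3$. The subspace $\T+{\rm span}\{N\}$ contains $E$ and consists of matrices of rank at most three. Hence (F1) gives $\varphi\le\eta R$. By (\ref{reduce}), it suffices to show that $4\eta^2R^2\ge\Xi$.

\emph{Case 1}: $\alpha<1$. Lemma \ref{curv} gives $R^2/\alpha^2\le1+R^2/2$. Dividing (\ref{keyineq}) by $\alpha^2$, we obtain
\[
d^2\le\frac{\eta^2R^2}{\alpha^2}+\frac{d^2}{2}\eta^2R^2\le\eta^2+\frac{1+d^2}{2}\,\eta^2R^2.
\]
Since $1+c\delta\le(1-\delta)(1+2\delta)$, we have
\[
\mu=1+\eta\,\frac{1+c\delta}{1-\delta}\le1+2\eta\le2(d+\eta).
\]
Moreover $(1+d^2)^2\le4d$ on $[1/2,1]$, because the left side is convex and the inequality holds at both endpoints. Using (\ref{Xi}) and $\eta<d$, we conclude that
\[
\Xi\le2(d^2-\eta^2)\frac{1+d^2}{d}\le\frac{8(d^2-\eta^2)}{1+d^2}\le4\eta^2R^2.
\]

\emph{Case 2}: $\alpha\ge1$. Now (\ref{keyineq}) gives $4\eta^2R^2\ge8d^2/(2+d^2)$. Also,
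\[
(1+c)^2\Delta=(1-c^2)(1-2\delta-2c\delta-c^2)\le1-2\delta,
\]
so $\Xi\le1-2\delta^2/(1-\delta)$. If $\delta\le1/3$, then $d^2+d^{-2}-2=\ell^2\le16/9<25/14$. This forces $d^2>2/7$, and hence $4\eta^2R^2\ge1\ge\Xi$. If $\delta>1/3$, then $d>1/2$ gives $4\eta^2R^2\ge8/9>2/3\ge\Xi$.

{\bf Part 3}. Let $k=2$. Each $Z\in\T$ is an orthogonal sum of two elements of $\T$ of rank at most one. Each summand spans with $N$ a subspace on which (\ref{rip}) holds. By (F1), $|\langle Z,(H-I)N\rangle|\le\sqrt2\,\eta\|Z\|\|N\|$. Applying (F1) also on $\T$, we get
\[
\varphi\le\eta(\alpha+\sqrt2\,\nu).
\]
If $\alpha<1$, then $\varphi\le\eta\alpha(1+R)$ by Lemma \ref{curv}. Since $\alpha^2\le\min\{1,R\}$, (\ref{keyineq}) yields
\[
d\le\eta(1+R)(1+\alpha^2/4)\le\eta(1+3R/2).
\]
If $\alpha\ge1$, then (\ref{keyineq}) yields $d^2\le3\varphi^2/2\le9\eta^2R^2/2$. In both cases $\eta^2R^2\ge2(d-\eta)^2/9$. We have $\eta+1/d\le d+1/d\le5/2$ and $c\delta\le1/8$. Therefore, by (\ref{Xi}),
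\[
\frac{\Delta}{\Xi}\,\eta^2R^2\ge\frac{8}{225}\,\frac{\Delta\,\Xi}{\mu^2}=\frac{8}{225}\,\frac{1-\delta^2}{(1+c\delta)^2}\,\Delta^2\ge\frac{8}{225}\cdot\frac{16}{27}\,\Delta^2\ge\frac{\Delta^2}{49}.
\]
Together with (\ref{reduce}), this proves (\ref{goal}). \ep

We next turn the approximation bound into a characterization of optimal solutions. For $z\in F$, put
\[
\omega(z):=\min\{\|y\|M_s(|x|),\ \|x\|M_t(|y|)\}.
\]

\begin{theorem}\label{equiv}
Let $k,\A,\delta,c$ be as in Theorem \ref{main}. Suppose that some $\hat z\in F$ satisfies $\|r(\hat z)\|\le c\,\omega(\hat z)/6$, which is always the case if $\rho_*=0$. For $z\in F$ satisfying (\ref{level}), the following are equivalent:
\begin{itemize}
\item[(i)] $z$ is an optimal solution of (\ref{P});
\item[(ii)] $z$ is an exchange minimum;
\item[(iii)] $z$ is balanced $(1+\delta)$-stationary.
\end{itemize}
If they hold, then $z$ is the only optimal solution.
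\end{theorem}

\pf By Theorem \ref{nec}, it remains to show that (iii) makes $z$ the unique optimal solution. Since $X\ne0$, it is enough to prove that every $X'\in\Sigma$ with $\|\A X'-b\|\le\|r\|$ equals $X$. For $r=0$ this follows from the RIP.

Let $r\ne0$ and $\omega:=\omega(\hat z)$. Theorem \ref{main} gives $c\|r\|<\rho_*\le c\omega/6$. Thus $c>0$, $\omega>0$ and $\|r\|<\omega/6$. The matrix $\hat X:=\hat x\hat y^\top$ has exactly $s$ nonzero rows and $t$ nonzero columns, each of norm at least $\omega$. By the RIP, both $X$ and $X'$ are within distance $\sqrt2\,\omega/3<\omega/2$ of $\hat X$. Hence they have the same nonzero rows and columns as $\hat X$, and $\sigma\ge\omega/2$.

By (\ref{PY}) with $Y=G$, we now have ${\bf P}G=0$. Lemma \ref{curv} gives
\[
\langle G,E\rangle=-\langle r,\A N\rangle\le\sqrt{3/2}\,\|r\|\,\frac{\|E\|^2}{2\sigma}\le\frac{\sqrt{3/2}}{6}\|E\|^2.
\]
Consequently,
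\[
0\ge\tfrac12\|\A X'-b\|^2-\tfrac12\|r\|^2=\tfrac12\|\A E\|^2-\langle G,E\rangle\ge\left(\frac14-\frac{\sqrt{3/2}}{6}\right)\|E\|^2.
\]
The last coefficient is positive, so $E=0$. \ep

Balanced stationary points are the fixed points of alternating hard thresholding, an instance of the method of Bolte, Sabach and Teboulle \cite{BST}. Let $\mathcal H_s(\xi)$ be the set of $s$-sparse vectors nearest to $\xi$.

\begin{corollary}
Under the assumptions of Theorem \ref{equiv}, suppose also that ${\rm RIP}_1(\delta_0)$ holds for some $\delta_0<\delta$. Let $(x^0,y^0)\in F$ satisfy (\ref{level}), and let
\[
x^{j+1}\in\mathcal H_s\left(x^j-\frac{\nabla_xf(x^j,y^j)}{(1+\delta)\|y^j\|^2}\right),\qquad
y^{j+1}\in\mathcal H_t\left(y^j-\frac{\nabla_yf(x^{j+1},y^j)}{(1+\delta)\|x^{j+1}\|^2}\right).
\]
Then $x^j(y^j)^\top\to x^*(y^*)^\top$, where $(x^*,y^*)$ is the optimal solution of (\ref{P}).
\end{corollary}

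\pf Suppose that a half-step changes the product by $D$. The nearest-point property gives $\langle G,D\rangle\le-(1+\delta)\|D\|^2/2$, so $f$ decreases by at least $(\delta-\delta_0)\|D\|^2/2$. Thus the products stay in a compact subset of $\Sigma\setminus\{0\}$, the iteration is well defined, and $D\to0$.

The iteration commutes with the rescaling $(x,y)\mapsto(ax,y/a)$. Given a cluster point of the products, we may therefore normalize $\|y^j\|=1$ along a subsequence and assume that $(x^j,y^j)$ and $(x^{j+1},y^{j+1})$ have the same limit. The maps $\mathcal H_s$ and $\mathcal H_t$ have closed graphs, so this limit is a fixed point of both half-steps. For an $s$-sparse $x$, the relation $x\in\mathcal H_s(x-g)$ means that $g$ vanishes on ${\rm supp}(x)$ and $\|g\|_\infty\le M_s(|x|)$ \cite[Lemma 2.2]{BE}. After rescaling into $F$, the limit is thus balanced $(1+\delta)$-stationary and satisfies (\ref{level}). By Theorem \ref{equiv}, every cluster point equals $x^*(y^*)^\top$. \ep

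\subsection{Sharpness}

Let $c,\delta\in[0,1)$ with $c+\delta>0$. Define $\Psi(\delta,c)$ as the infimum of $\|r\|^2/\|\A X\|^2$ over all instances of (\ref{P}), of any size, that satisfy ${\rm RIP}_3(\delta)$, and over all their balanced $(1+\delta)$-stationary points with $X\ne0$, $r\ne0$ and $\rho_*\le c\|r\|$. By (\ref{pyth}), $\Psi/(1+\Psi)$ is the largest number that can replace $\theta_3$ in Theorem \ref{main}.

As in \cite{ZSL}, we construct examples by choosing the points first and the measurement map afterwards. Put
\[
\tau:=\frac{1+c\delta}{1-\delta^2},\qquad\chi:=\frac{c+\delta}{1-\delta^2}.
\]

\begin{lemma}\label{real}
Let $X,X'\in\Sigma$ and $G\in\R^{m\times n}$ with $X\ne0$ and $G\ne0$. If $E=X-X'$ satisfies $\|E-\tau G\|\le\chi\|G\|$, then there are $\A$ and $b$ such that (\ref{rip}) holds for all matrices and $r=\A X-b$ satisfies
\[
\A^*r=G,\qquad\|\A X'-b\|\le c\|r\|,\qquad\frac{\|r\|}{\|\A X\|}\le\frac{\|G\|}{(1-\delta)\|X\|}.
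\]
\end{lemma}

\pf By (F2), $E=(\tau I+\chi V)G$ with $V$ self-adjoint and $\|V\|_{\rm op}\le1$. The function $g(a):=(1+ca)/(1-\delta a)$ maps $[-1,1]$ increasingly onto $[\tau-\chi,\tau+\chi]$. Set $U:=g^{-1}(\tau I+\chi V)$, so that $\|U\|_{\rm op}\le1$. Note that $U=V$ if $V^2=I$. Identify $\R^{m\times n}$ with $\R^l$, where $l=mn$, and put
\[
\A:=(I-\delta U)^{1/2},\qquad r:=\A^{-1}G,\qquad b:=\A X-r.
\]
Then $\A E=(I+cU)r$, and hence $\A X'-b=-cUr$. The other claims hold because the spectrum of $\A^2$ lies in $[1-\delta,1+\delta]$. \ep

\begin{theorem}\label{sharp}
\begin{itemize}
\item[(i)] If $c\ge1-2\delta$, then $\Psi(\delta,c)=0$.
\item[(ii)] Let $c>1-2\delta$, and let $h$ be a positive integer. The points that give $\Psi(\delta,c)=0$ can be chosen to minimize $f$ over all $(\tilde x,\tilde y)\in F$ with $|{\rm supp}(\tilde x)\setminus{\rm supp}(x)|\le h$. In particular, they are exchange minima.
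\item[(iii)] There is an absolute constant $C_0$ such that, whenever $c<1-2\delta$,
\[
\frac{\Delta}{4(c+\delta)^2}\le\Psi(\delta,c)\le\frac{C_0\Delta}{(c+\delta)^2}.
\]
Moreover, $(c+\delta)^2\Psi(\delta,c)=1+O(c+\delta)$ as $c+\delta\to0$.
\end{itemize}
\end{theorem}

\pf All the properties involved are invariant under rescaling, so we do not normalize $x$.

(i) Let $q$ be a positive integer, and let ${\bf 1},{\bf 0}\in\R^q$ be the vectors of ones and zeros. Take $m=2q+1$, $s=q+1$, $n=2$, $t=1$, $L:=1/\chi$ and $M\ge1$. Define
\begin{equation}\label{exA}
x:=(M,{\bf 1},{\bf 0}),\quad y:=e_1,\quad X':=(M,{\bf 0},\tau L{\bf 1})e_1^\top,\quad G:=-L(0,{\bf 0},{\bf 1})e_1^\top,
\end{equation}
where the tuples are column vectors. Then $\|E-\tau G\|=\sqrt q=\chi\|G\|$, so Lemma \ref{real} applies. The vector $Gy$ vanishes on ${\rm supp}(x)$, $\|Gy\|_\infty=LM_s(|x|)$ and $G^\top x=0$. Thus $z$ is balanced $L$-stationary. The inequality $L\le1+\delta$ is equivalent to $c\ge1-2\delta$. Letting $M\to\infty$ proves (i).

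(ii) Now $L<1+\delta$. Put $Q:=(0,{\bf 1},-{\bf 1})e_1^\top/\sqrt{2q}$. In the proof of Lemma \ref{real} we may take $VZ:=2\langle Q,Z\rangle Q-Z$, and then
\[
\|\A Z\|^2=(1+\delta)\|Z\|^2-2\delta\langle Q,Z\rangle^2.
\]
An element of $\Sigma$ supported in the second column has an image orthogonal to $b$. Its residual is therefore at least $\|b\|\ge\|r\|$.

Consider a competitor $\tilde xe_1^\top=X+D$, and let $J:={\rm supp}(\tilde x)\setminus{\rm supp}(x)$, with $|J|\le h$. Choose $J'\subseteq{\rm supp}(x)\setminus{\rm supp}(\tilde x)$ with $|J'|=|J|$. Let $D_1$ be the part of $D$ in the rows $J\cup J'$, and let $D_2:=D-D_1$. Since $|x_i|\ge1$ on $J'$,
\[
-\langle G,D\rangle\le\frac L2\sum_{i\in J}(\tilde x_i^2+1)\le\frac L2\|D_1\|^2,\qquad|\langle Q,D\rangle|\le\sqrt{h/q}\,\|D_1\|+\|D_2\|.
\]
Fix $\varepsilon>0$ with $2\delta(1+\varepsilon)\le1+\delta$. For $q$ sufficiently large, independently of $M$,
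\[
\|\A D\|^2\ge\left(1+\delta-2\delta(1+\varepsilon^{-1})h/q\right)\|D_1\|^2\ge L\|D_1\|^2.
\]
Hence the change $\langle G,D\rangle+\frac12\|\A D\|^2$ in $f$ is nonnegative.

(iii) The lower bound is (\ref{goal}). For an upper bound, first take $m=n=2$, $s=t=1$ and
\[
X:=e_1e_1^\top,\qquad X':=\frac{\tau}{\chi}e_2e_2^\top,\qquad G:=-\frac1\chi e_2e_2^\top.
\]
Then $\|E-\tau G\|=1=\chi\|G\|$, and Lemma \ref{real} gives an instance with $\nabla f(z)=0$. Therefore
\begin{equation}\label{far}
\Psi(\delta,c)\le\frac{(1+\delta)^2}{(c+\delta)^2}.
\end{equation}
This proves the upper bound when $\Delta\ge1/64$.

Let $\Delta<1/64$. Take $m=n=3$, $s=t=2$, $L:=1+\delta$, $a:=4\sqrt\Delta<1/2$ and $\sigma:=\sqrt{1+a^2}$. Put
\[
u:=(1,a,0)/\sigma,\qquad u_\perp:=(a,-1,0)/\sigma,\qquad p:=au_\perp+\tau Lae_3,
\]
\[
X:=\sigma uu^\top,\quad X':=(u+p)(u+p)^\top,\quad G:=-La(e_3u^\top+ue_3^\top)-\kappa^{-1}pp^\top.
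\]
Since $u+p=(\sigma,0,\tau La)$, we have $X'\in\Sigma$. Also $Gu=G^\top u=-Lae_3$ and $\sigma M_2(|u|)=a$, which are the relations required for balanced $L$-stationarity. Using $\kappa^{-1}=\tau/(\tau^2-\chi^2)$, we compute
\[
\|E-\tau G\|^2-\chi^2\|G\|^2=(\sigma-1)^2+2a^2(1-\chi^2L^2)-\frac{\chi^2}{\tau^2-\chi^2}\|p\|^4.
\]
Here $(\sigma-1)^2\le a^4/4$ and $\|p\|^4=a^4(1+\tau^2L^2)^2\ge4a^4\tau^2L^2$. Furthermore,
\[
\frac{\tau^2-\chi^2}{\tau^2}=1-\eta^2\le2(1-c),\qquad0<1-\chi L=\frac{1-c-2\delta}{1-\delta}\le\frac{2\Delta}{1-c}\le2\sqrt\Delta<\frac14,
\]
where we used $\eta\ge c$ and $\Delta\le(1-c)^2$. It follows that
\[
\|E-\tau G\|^2-\chi^2\|G\|^2\le\frac{a^2}{1-c}\left(\frac{a^2}{4}+8\Delta-\frac98a^2\right)<0,
\]
so Lemma \ref{real} applies. Since $L\le3/2$, $\tau L\le2$ and $\kappa^{-2}\le(1-c)^{-2}\le1/\Delta$,
\[
\|G\|^2=2L^2a^2+\kappa^{-2}\|p\|^4\le72\Delta+6400\Delta.
\]
As $\Psi\le4\|G\|^2$ and $c+\delta<1$, the upper bound follows.

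Finally, let $c+\delta\to0$. Then $\Delta$ and $\Xi$ are $1+O(c+\delta)$. By (\ref{far}) and (\ref{reduce}), it suffices to show that $\eta R\ge1-O(\eta)$ in Part 2 of the proof of Theorem \ref{main}. Suppose that $\eta R<1$. Then $\varphi<1$, and (\ref{keyineq}) gives $\alpha^2\le2/d^2\le8$. From $4\eta^2R^2\ge\Xi$ we get $\nu\ge R-3\ge1/(3\eta)$ when $c+\delta$ is small. Lemma \ref{curv} now gives $|\lambda|\le12\eta$, and Lemma \ref{key} gives $\eta R\ge\varphi\ge1-12\eta$. \ep

Taking $c=0$ in (i) shows that no positive level works for $\delta\ge1/2$, even with exact data. Taking $c=1-2\delta$ shows that the factor $1/(1-2\delta)$ cannot be reduced for $0<\delta<1/2$. These examples also satisfy ${\rm RIP}_2(\delta)$, so both conclusions apply to $k=2$. By (ii), testing any bounded number of exchanges improves neither constant. By (iii), the best level for exact data and $k=3$ is $1-\delta^2+O(\delta^3)$ as $\delta\to0$, and it has order $1-2\delta$ as $\delta\uparrow1/2$.

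None of the stationarity concepts in (\ref{old}) can be added to the list in Theorem \ref{equiv}.

\begin{example}\label{ex}
(a) Let $m=n=3$ and $s=t=2$. Let $\A$ be the identity, so that $\delta=0$, and let $b=(1,M,0)e_1^\top$ with $M>0$. Then $\rho_*=0$. At $x=e_2$, $y=Me_1$ we have $\nabla_xf=-Me_1$ and $\nabla_yf=0$. Both sparsity constraints are inactive and $\gamma_x=2$. Hence this point is a CW minimum in the sense of \cite{DHZ}, and it is N-, T- and M-stationary. It is not optimal, although $\|r\|^2/\|b\|^2=1/(1+M^2)$.

(b) Fix any $\delta\in(0,1)$ and $L'>0$. Take the instance (\ref{exA}) with $c=0$ and $M$ large, and rescale the point into $F$. Multiplying $b$ and $y$ by $\varepsilon>0$ multiplies $\nabla_xf$ by $\varepsilon^2$. It preserves $\nabla_yf=0$, $\rho_*=0$ and $\|r\|/\|b\|$. For small $\varepsilon$ we obtain a nonoptimal $L'$-like stationary point with an arbitrarily small relative residual.
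\end{example}

Combining Theorems \ref{nec} and \ref{equiv} with (\ref{old}) gives the full picture.

\begin{theorem}
Under ${\rm RIP}_1(\delta)$, and for $L\ge(1+\delta)\max\{\|x\|^2,\|y\|^2\}$, the following implications hold at $z=(x,y)\in F$:
\[
\begin{array}{ccccc}
\mbox{\rm optimal}&\Longrightarrow&\mbox{\rm exchange minimum}&\Longrightarrow&\mbox{\rm balanced $(1+\delta)$-stationary}\\
&&\Downarrow&&\Downarrow\\
&&\mbox{\rm CW minimum}&&\mbox{\rm $L$-like stationary}
\end{array}
\]
Each condition in the second row implies ${\rm N^B}$-, ${\rm T^B}$-, ${\rm N^C}$-, ${\rm T^C}$- and M-stationarity. Under the assumptions of Theorem \ref{equiv}, the three conditions in the first row are equivalent on the set (\ref{level}).
\end{theorem}

\section{Conclusion}\label{s4}

We strengthened the first-order necessary conditions for sparse bilinear least squares and proved a converse for every restricted isometry constant below $1/2$. This threshold and the limiting approximation factor $1/(1-2\delta)$ are exact. Under the rank-three RIP, the sublevel set on which the converse holds has the optimal order, and some restriction to a sublevel set is unavoidable for every $\delta>0$. We have not determined the optimal order of the level under the rank-two RIP alone, and we do not address the efficient computation of an initial point in the sublevel set.

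\end{document}
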